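\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sdist}{\overline d}
\newcommand{\Vlim}{\overline{V_\infty}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\En}{\mathcal E}
\newcommand{\io}{\infty\to1}
\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.86\textwidth}{\centering\itshape #1}}\end{center}}

\title{From Stability to Transferability:\\ One Size Determines the Cut Distance up to a Constant}
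\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is Lipschitz transferable across input sizes is stable at every size. We prove a converse for graph-level tasks. Every permutation-invariant function of graphs on $n$ nodes that is $L$-Lipschitz in the cut norm extends to a $CL$-Lipschitz transferable model on graphs of all sizes, where $C$ is a universal constant. Equivalently, the best relabeling of two weighted graphs of the same size attains their graphon cut distance up to the factor $C$. This proves a conjecture of Lov\'asz up to the value of the constant, and replaces the exponent $1/67$ in an inequality of Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi by the optimal exponent $1$. The proof rests on a dimension-free rounding theorem for network flows. The converse is false for the operator $2$-norm, where extension can cost a factor of order $n^{1/4}$, and for node-level outputs, where it can cost a factor of order $n^{1/2}$.
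\end{abstract}

\section{Introduction}

Models for sets, graphs and point clouds are often trained on small inputs and used on large ones. Levin, Ma, D\'iaz and Villar~\cite{LMDV} gave a general account of when this works. They place inputs of all sizes in one limit space, and call a model \emph{Lipschitz transferable} if it is the restriction of a Lipschitz function on that space. Such models are stable under perturbations and satisfy a size generalization bound.

To obtain these guarantees, they modify architectures and discard the layers that misbehave in the limit. It is not clear how much has to be given up. A model trained at size $n$ may be accurate and stable at that size, but transferability also constrains it at infinitely many other sizes, and these constraints could be inconsistent with what it has learned. This leads to the following question.
\mybox{Is every model that is stable at one size the restriction of a transferable model that is comparably stable at all sizes?}

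The obstruction is geometric. At size $n$, two graphs are compared by relabeling the nodes of one of them. In the limit space, each node may first be split into many copies, and the copies may be matched to different nodes. Graphs that are far apart under every relabeling could thus become close in the limit. A stable model can give them very different outputs, while a transferable model cannot.

For the cut norm, the size of this gap is an old problem in the theory of graph limits. Write $\widehat\delta_\square$ for the distance under relabeling and $\delta_\square\le\widehat\delta_\square$ for the distance in the limit. Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi~\cite[Theorem 2.3]{BCLSV} proved that
\begin{equation}\label{eq:bclsv}
\widehat\delta_\square\le 32\,\delta_\square^{1/67}
\end{equation}
for edge weights in $[-1,1]$. Lov\'asz~\cite[\S9.4]{Lovasz} conjectured a linear bound for simple graphs, with constant $2$. We prove a linear bound for arbitrary real weights, with a much larger constant.

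\paragraph{Our contributions.}
\begin{itemize}[leftmargin=3mm]
\item[] (\textit{Stability implies transferability}) We prove that $\widehat\delta_\square\le C\delta_\square$ for weighted graphs with node features, where $C$ depends on neither the number of nodes nor the number of features. Hence every stable graph-level model extends to a transferable one, whatever its architecture, and the extension satisfies a size generalization bound.
\item[] (\textit{A rounding theorem}) We show that a fractional flow with integer demands can be replaced by an integer flow, while its worst-case cost over any given zonotope of test functions grows by at most a universal factor.
\item[] (\textit{When transferability has a price}) We show that the converse fails by a polynomial factor for the operator $2$-norm, and for node-level outputs in the cut norm. These lower bounds apply to all transferable models, so no choice of architecture avoids them.
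\end{itemize}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\one_k$ for the all-ones vector in $\RR^k$, and $\one_S$ for the indicator of a set $S$. For a real matrix $B$, let $\|B\|_{\io}=\max\{a^\top Bz:\|a\|_\infty,\|z\|_\infty\le1\}$.

\paragraph{Outline.} Section~\ref{sec:price} defines the price of transferability. Section~\ref{sec:main} states the main theorem and the rounding theorem, and Section~\ref{sec:gen} applies them to size generalization. Section~\ref{sec:other} treats other norms and outputs. All proofs are in the appendices.

\subsection*{Related work}

\paragraph{Transferability and stability.} Transferability of graph neural networks was studied through graphons in~\cite{RCR}, related to stability in~\cite{RGR}, and analyzed in the cut metric in~\cite{Levie}. Many higher-order architectures are discontinuous in this metric~\cite{HJ}. Work following~\cite{LMDV} treats universal approximation on the limit space~\cite{YLD}, learning by sampling~\cite{LC}, and minimax rates~\cite{TW}. These results start from a target defined at all sizes. We ask which functions given at one size arise from such a target.

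\paragraph{Integral and fractional alignments.} Besides~\eqref{eq:bclsv}, the two cut distances were known to agree up to a factor polynomial in $n$, and up to an additive error that vanishes with $n$ when the weights are bounded~\cite[\S9.4]{Lovasz}. Pikhurko~\cite{Pikhurko} proved a linear bound with constant $3$ for the edit distance. The edit norm is a sum over rows, so it can be controlled by averaging over random relabelings. The cut norm is a maximum over exponentially many tests, and one relabeling must pass all of them.

\paragraph{Thin matchings.} Anari, Charikar and Ramakrishnan~\cite{ACR} asked whether a fractional perfect matching can be rounded so that every cut grows by at most a constant factor. Haqi and Oveis Gharan~\cite{HO} obtained a polylogarithmic factor, using edges outside the support. Combined with our reduction in Appendix~\ref{app:graphs}, their result would give our main theorem with a factor polylogarithmic in $n$. We reach a constant by letting the matching depend on the two graphs. We do not settle the thin matching problem.

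\paragraph{Sources of the tools.} Grothendieck's inequality was applied to the cut norm in~\cite{AN}. Rounding one binary digit at a time comes from discrepancy theory~\cite{LSV}, and random halving after a change of density is used in~\cite{Talagrand}. The identity behind Lemma~\ref{lem:resistance} is a known formula for counting spanning forests with two components~\cite{LiuChow,KW,RSW}. Removing minimal sets with a small boundary is a standard device in network design; see, e.g.,~\cite{CS}.

\section{How to price transferability}\label{sec:price}

We use the duplication consistent sequences of~\cite{LMDV}. For graph signals, the inputs of size $n$ form the space $V_n=\RR^{n\times n}_{\rm sym}\times\RR^{n\times d}$. The group $\mathsf G_n=\mathsf S_n$ acts by $g\cdot(A,X)=(gAg^\top,gX)$, and $V_n$ embeds into $V_{kn}$ by
\[
\varphi_{kn,n}(A,X)=(A\otimes\one_k\one_k^\top,\;X\otimes\one_k).
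\]
Sets are obtained by dropping $A$. For point clouds, the group also contains the orthogonal transformations of $\RR^d$.

Fix norms for which the embeddings and the group actions are isometries. Identifying each input with its duplicates and completing gives the \emph{limit space} $\Vlim$. The union $\mathsf G_\infty$ of the groups acts on it. There are then two ways to compare inputs $x,y\in V_n$:
\[
d_n(x,y)=\min_{g\in\mathsf G_n}\|x-g\cdot y\|,\qquad
\sdist(x,y)=\inf_{g\in\mathsf G_\infty}\|x-g\cdot y\|=\inf_{k\ge1}d_{kn}(\varphi_{kn,n}x,\varphi_{kn,n}y).
\]
The \emph{symmetrized metric} $\sdist$ is defined on all of $\Vlim$, and $\sdist\le d_n$ on $V_n$. A sequence of invariant functions $(f_N\colon V_N\to\RR)$ is \emph{$L$-Lipschitz transferable} if its members are the restrictions of one function $f_\infty\colon\Vlim\to\RR$ that is $L$-Lipschitz in $\sdist$.

\begin{definition}
A function $f$ on a nonempty set $S\subseteq V_n$ is \emph{$L$-stable} if $|f(x)-f(y)|\le L\,d_n(x,y)$ for all $x,y\in S$. The \emph{price of transferability} $\kappa_n$ is the least $\kappa$ such that every $L$-stable function on a subset of $V_n$ extends to a $\kappa L$-Lipschitz transferable sequence.
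\end{definition}

For $S=V_n$, stability means that $f$ is invariant and $L$-Lipschitz. The set $S$ may also consist of the simple graphs, or of the inputs in a training set. McShane's extension formula~\cite{McShane} turns the price into a geometric quantity.

\begin{proposition}\label{prop:duality}
The price $\kappa_n$ is the least $\kappa$ such that $d_n\le\kappa\,\sdist$ on $V_n\times V_n$.
\end{proposition}

\section{In the cut norm, stability is enough}\label{sec:main}

The cut norm of a graph signal is $\|(A,X)\|_\square=\|A\|_\square+\|X\|_\square$, where
\[
\|A\|_\square=\frac1{n^2}\max_{I,J\subseteq[n]}\Big|\sum_{i\in I,j\in J}A_{ij}\Big|,\qquad
\|X\|_\square=\frac1n\max_{I\subseteq[n]}\Big\|\sum_{i\in I}X_{i:}\Big\|_1 .
\]
Without node features, $d_n=\widehat\delta_\square$ and $\sdist=\delta_\square$; see~\cite[\S8.1]{Lovasz}.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, in the cut norm, the following hold for all $n$ and $d$.
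\begin{enumerate}[leftmargin=0.2cm,align=left]
\item[\textbf{(Alignment)}] For all $x,y\in V_n$, we have $\sdist(x,y)\le d_n(x,y)\le C\,\sdist(x,y)$.
\item[\textbf{(Extension)}] Every $L$-stable function on a subset of $V_n$ extends to a $CL$-Lipschitz transferable sequence.
\end{enumerate}
\end{theorem}

The proof gives $C=2^{108}$, which we have not tried to optimize. Both distances are homogeneous in the edge weights, so the exponent $1$ cannot be improved.

\subsection{How to round an alignment}

An alignment of duplicated graphs is a fractional flow that sends one unit out of each node of the first graph and into each node of the second. A relabeling is an integer flow of this kind. We deduce Theorem~\ref{thm:main} from a general statement about flows.

Let $\Omega$ be a finite set, and let $E$ be the edge set of the complete graph on $\Omega$, with a fixed orientation. For $e=(x,y)$ and $\phi\in\RR^\Omega$, put $\nabla_e\phi=\phi(x)-\phi(y)$. A \emph{flow} is a vector $u\in\RR^E$. Its \emph{divergence} $\partial u\in\RR^\Omega$ records the net outflow at each vertex, so $\langle\partial u,\phi\rangle=\sum_eu_e\nabla_e\phi$. Given a matrix $M\in\RR^{\Omega\times q}$, define
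\[
\TV_u(\phi)=\sum_{e\in E}|u_e|\,|\nabla_e\phi|,\qquad
\|u\|_M=\max_{\|z\|_\infty\le1}\TV_u(Mz).
\]

\begin{theorem}\label{thm:round}
Let $C_0=2^{104}$. For every matrix $M$ and every flow $u$ with $\partial u\in\ZZ^\Omega$, there is a flow $h\in\ZZ^E$ with $\partial h=\partial u$ and $\|h\|_M\le C_0\|u\|_M$.
\end{theorem}

The proof, in Appendix~\ref{app:round}, passes from flows with values in $\frac1N\ZZ$ to flows with values in $\frac2N\ZZ$. Each step increases the norm by a factor $1+O(N^{-1/9})$. These factors do not depend on $|\Omega|$, and their product over the powers of two converges.

A step has three parts. We first reroute the flow so that it only joins well-connected pairs of vertices, using the fact that a set with a small boundary has zero net demand. We then connect all these pairs by a forest of small norm. Finally, we round with independent signs and repair the divergence with an electrical flow. Grothendieck's theorem supplies the conductances, and the forest controls the effective resistances on which both the noise and the repair depend.

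\section{Stability implies size generalization}\label{sec:gen}

The guarantees in~\cite[Sections 3 and 4]{LMDV} assume a Lipschitz bound that holds at all sizes. For graph-level tasks in the cut norm, Theorem~\ref{thm:main} reduces this to an assumption at one size. Below, $W_1$ is the Wasserstein distance on $\Vlim\times\RR$ for the cost $\sdist(x,x')+|y-y'|$.

\begin{corollary}\label{cor:gen}
Let $\ell\colon\RR^2\to\RR$ be a bounded loss that is $c_\ell$-Lipschitz in each argument. Let $f$ be $L$-stable on $S\subseteq V_n$, and let $f_\infty$ be its extension from Theorem~\ref{thm:main}. For every training distribution $\mu_n$ on $S\times\RR$ and every test distribution $\mu$ on $\Vlim\times\RR$,
\[
\big|\EE_\mu\,\ell(f_\infty(x),y)-\EE_{\mu_n}\ell(f(x),y)\big|\le c_\ell\max\{CL,1\}\,W_1(\mu,\mu_n).
\]
\end{corollary}

The model $f$ need not be defined at any other size. If $\mu_n$ is the empirical distribution of the training set, the assumption on $f$ consists of finitely many inequalities between inputs of size $n$.

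The next consequence concerns a given model, without extending it. A sequence $(f_n)$ of invariant functions is \emph{compatible} if $f_{kn}\circ\varphi_{kn,n}=f_n$ for all $k$ and $n$.

\begin{corollary}\label{cor:lcm}
Let $(f_n)$ be compatible, with each $f_n$ being $L_n$-Lipschitz in the cut norm. Then, for all $x\in V_n$ and $y\in V_m$,
\[
|f_n(x)-f_m(y)|\le C\,L_{\operatorname{lcm}(n,m)}\,\sdist(x,y).
\]
\end{corollary}

This bound applies even if $\sup_nL_n=\infty$.

\section{The price for other norms and outputs}\label{sec:other}

Table~\ref{tab:price} compares the main settings of~\cite{LMDV}. Here $\|X\|_{\overline p}$ is the $p$-th power mean of the row norms of $X$, and $\|A\|_{\overline p}$ is the $p$-th power mean of the absolute entries of $A$, for $1\le p<\infty$. The proofs are in Appendix~\ref{app:other}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
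\textbf{Input}&\textbf{Norm}&\textbf{Output}&\textbf{Price of transferability}\\
\midrule
Sets, point clouds&$\|\cdot\|_{\overline p}$&scalar&$1$\\
Graph signals&$\|\cdot\|_{\overline p}$&scalar&at most $3$\\
Graph signals&cut norm&scalar&at most a universal constant\\
Graphs&operator $2$-norm&scalar&at least $n^{1/4}/4$\\
Graphs&cut norm&node-level&at least $\sqrt{n-1}/16$ for $n=2^t+1$\\
\bottomrule
\end{tabular}
\caption{The factor lost in the Lipschitz constant when extending from size $n$ to all sizes.}
\label{tab:price}
\end{table}

\subsection{Entrywise norms}
These cases follow from Birkhoff's theorem. The statement for sets is classical, and the one for graphs is due to Pikhurko~\cite{Pikhurko} in the case of the edit distance.

\begin{proposition}\label{prop:lp}
For sets and point clouds with the norm $\|X\|_{\overline p}$, we have $\kappa_n=1$. For graph signals with the norm $\|A\|_{\overline p}+\|X\|_{\overline p}$, we have $\kappa_n\le3$.
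\end{proposition}

\subsection{The operator norm}
On graphs with bounded weights, the operator $2$-norm $\frac1n\|A\|_{\rm op}$ induces the same topology as the cut norm. It is therefore often used in place of the cut norm when designing architectures. Its price is nevertheless unbounded.

\begin{proposition}\label{prop:op}
For graphs with the operator $2$-norm, $\kappa_n\ge n^{1/4}/4$ for all $n\ge2$.
\end{proposition}

\subsection{Node-level outputs}
For equivariant maps $f_N\colon V_N\to\RR^N$, compatibility means that duplicating the input duplicates the output. An $L$-Lipschitz transferable sequence is then a compatible sequence of $L$-Lipschitz equivariant maps. We measure outputs in $\|\cdot\|_{\overline1}$, which is within a factor $2$ of their cut norm.

\begin{proposition}\label{prop:node}
Let $n-1$ be a power of two. There is an equivariant map $f\colon\RR^{n\times n}_{\rm sym}\to\RR^n$ that is $8$-Lipschitz in the cut norm, and whose transferable extensions all have Lipschitz constant at least $\sqrt{n-1}/2$.
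\end{proposition}

\appendix

\section{Rounding flows: details and missing proofs from Section~\ref{sec:main}}\label{app:round}

This appendix proves Theorem~\ref{thm:round}. We write $\mathcal Z=\{Mz:\|z\|_\infty\le1\}$ and abbreviate $\|\cdot\|_M$ to $\|\cdot\|$. This is a seminorm on flows, and it is nondecreasing in each $|u_e|$.

\subsection{Classical tools}

We use six known results. The first three can be found in~\cite[Chapters 10--11]{Schrijver}.

\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item\label{F:short} (\emph{Shortcutting}) For every flow $u$ there is a flow $\tilde u$ with $\partial\tilde u=\partial u$ and $\TV_{\tilde u}\le\TV_u$ pointwise, which only sends flow from vertices of positive divergence directly to vertices of negative divergence. If $u$ is integral, so is $\tilde u$. To obtain it, decompose $u$ into directed paths and cycles, delete the cycles, and replace each path by one edge.

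\item\label{F:int} (\emph{Integrality}) If $\partial u\in\ZZ^\Omega$, then $u$ is a convex combination of integer flows $h$ with $\partial h=\partial u$ and $\lfloor u_e\rfloor\le h_e\le\lceil u_e\rceil$. Applied to $2^mu$, this shows that $u$ is a limit of flows in $2^{-m}\ZZ^E$ that have the same divergence and vanish wherever $u$ does.

\item\label{F:gale} (\emph{Gale's theorem}) In a directed graph with capacities, a vector $b$ with zero sum is the divergence of a nonnegative flow within the capacities if, and only if, $b(Y):=\sum_{x\in Y}b(x)$ is at most the capacity leaving $Y$ for every vertex set $Y$.

\item\label{F:groth} (\emph{Grothendieck's theorem}~\cite[\S2]{Pisier}) There is a constant $K_G<2$ such that, for every real matrix $B$, some probability vectors $p,p'$ satisfy
\[
|a^\top Bz|\le K_G\|B\|_{\io}\Big(\sum_ip_ia_i^2\Big)^{1/2}\Big(\sum_jp'_jz_j^2\Big)^{1/2}\quad\text{for all }a,z.
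\]

\item\label{F:contr} (\emph{Contraction}~\cite[Lemma 26.9]{SSBD}) For independent uniform signs $\varepsilon_i$ and a bounded set $\mathcal A$ of vectors, $\EE\sup_{a\in\mathcal A}\sum_i\varepsilon_i|a_i|\le\EE\sup_{a\in\mathcal A}\sum_i\varepsilon_ia_i$.

\item\label{F:gw} (\emph{Steiner forests}~\cite{GW}) Consider a graph with edge costs $r_e\ge0$ and a family of vertex pairs. Suppose that weights $w_e\ge0$ give total weight at least $1$ to every cut that separates one of the pairs. Then some forest $T$ in the graph connects every pair and satisfies $\sum_{e\in T}r_e\le2\sum_er_ew_e$.
\end{enumerate}

It suffices to prove Theorem~\ref{thm:round} when $M$ has distinct rows. Indeed, for general $M$, apply that case to $[M\;\;\epsilon I]$. By~\ref{F:short}, the resulting integer flow can be chosen from a finite set that does not depend on $\epsilon$, so we may let $\epsilon\to0$. From now on the rows are distinct, and $\|\cdot\|$ is a norm.

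\subsection{Conductances and effective resistances}

Call a vector of conductances $c\in\RR^E_{\ge0}$ \emph{admissible} if $\sum_ec_e(\nabla_e\phi)^2\le1$ for all $\phi\in\mathcal Z$. The admissible vectors form a convex set. For a flow $u$ that vanishes outside the support of $c$, define the energy $\En_c(u)=\sum_{e:c_e>0}u_e^2/c_e$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:energy}
\|u\|^2\le\En_c(u)\qquad\text{if $c$ is admissible.}
\end{equation}
Grothendieck's theorem gives a converse.

\begin{lemma}\label{lem:conduct}
For every nonzero flow $u$, there is an admissible $c$ with the same support as $u$ and $\En_c(u)\le4\|u\|^2$.
\end{lemma}
\begin{proof}
Let $B$ have the row $u_e(M_{x:}-M_{y:})$ for each $e=(x,y)$ in the support of $u$. Then $\|B\|_{\io}=\|u\|$. In~\ref{F:groth}, we may mix $p$ with the uniform distribution to make it strictly positive, at the cost of replacing $K_G$ by $2$. Optimizing over $a$ gives
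\[
\sum_e\frac{u_e^2(\nabla_e\phi)^2}{p_e}\le4\|u\|^2\qquad\text{for all }\phi\in\mathcal Z.
\]
Take $c_e=u_e^2/(4\|u\|^2p_e)$.
\end{proof}

For an edge $e$ in the support of $c$, the \emph{effective resistance} $R_e$ is the least energy of a unit flow between its ends. In particular, $R_e\le1/c_e$. The next inequality holds however widely the conductances vary, which is what removes all dependence on $|\Omega|$ from the argument.

\begin{lemma}\label{lem:resistance}
Let $T$ be a forest in the support of $c$ that has the same connected components as this support. Then
\[
\sum_{e:c_e>0}c_eR_e^2\le4\sum_{e\in T}R_e\le4\,\En_c(\one_T).
\]
\end{lemma}
\begin{proof}
The second inequality follows from $R_e\le1/c_e$. For the first, we treat each component separately, so assume that the network is connected.

Give each spanning forest the product of its conductances as a weight, and rescale so that the spanning trees have total weight $1$. Let $\Psi$ be the total weight of the spanning forests with two components. Fix a root $o$. Let $G$ be the inverse of the Laplacian with row and column $o$ deleted, extended by zeros to that row and column. By the all minors matrix tree theorem~\cite{Chaiken} and Jacobi's identity, the principal minor of $G$ on a set $I\not\ni o$ is the total weight of the spanning forests in which every component contains exactly one vertex of $I\cup\{o\}$.

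\emph{Upper bound on $\Psi$.} Taking $o=y$ and $I=\{x\}$ shows that $R_{xy}$ is the weight of the two-component forests that separate $x$ from $y$. Every two-component forest separates the ends of some edge of $T$. Hence $\Psi\le\sum_{e\in T}R_e$.

\emph{Lower bound on $\Psi$.} In a two-component forest, consider the tree that does not contain $o$. The forests in which this tree contains the vertex $x$ have weight $G_{xx}$. Those in which it contains the edge $xy$ have weight $c_{xy}(G_{xx}G_{yy}-G_{xy}^2)$, as is seen by deleting that edge. A tree has one more vertex than it has edges, so
\[
\Psi=\sum_xG_{xx}-\sum_{xy\in E}c_{xy}(G_{xx}G_{yy}-G_{xy}^2).
\]
For an edge $xy$, put $a=G_{xx}-G_{xy}$ and $b=G_{yy}-G_{xy}$, so that $R_{xy}=a+b$. Since $\sum_yc_{xy}(G_{xx}-G_{xy})=1$ for $x\ne o$, the first sum equals $\sum_{xy\in E}c_{xy}(aG_{xx}+bG_{yy})$. Therefore
\[
\Psi=\sum_{xy\in E}c_{xy}(a^2-ab+b^2)\ge\frac14\sum_{xy\in E}c_{xy}(a+b)^2=\frac14\sum_ec_eR_e^2.\qedhere
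\]
\end{proof}

\subsection{Rounding with the help of a forest}

A forest $T\subseteq E$ \emph{spans} a flow if every edge in the support of the flow has both ends in the same component of $T$. We show that a flow spanned by a forest of small norm can be rounded with little loss. The first lemma removes one binary digit.

\begin{lemma}\label{lem:digit}
Let $h$ be an integer flow with $\partial h\in2\ZZ^\Omega$, spanned by a forest $T$. Put $\tau=\|\one_T\|$, and let $H\ge\max\{\|h\|,\tau\}$. There is a flow $h'\in2\ZZ^E$, spanned by $T$, with $\partial h'=\partial h$ and
\[
\|h'\|\le\|h\|+11H^{3/4}\tau^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $O$ be the set of edges on which $h$ is odd. We may assume that $O$, and hence $T$, is nonempty. Note that $\|\one_O\|\le\|h\|\le H$.

\emph{The network.} Apply Lemma~\ref{lem:conduct} to $\one_O$ and to $\one_T$, and let $c$ be the average of the two conductance vectors. Then $c$ is admissible, its support is $O\cup T$, and
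\begin{equation}\label{eq:sums}
\sum_{e\in O}\frac1{c_e}\le8H^2,\qquad\sum_{e\in T}\frac1{c_e}\le8\tau^2,\qquad\sum_{e\in O\cup T}\frac1{c_e}\le16H^2.
\end{equation}
Since $T$ spans $h$, Lemma~\ref{lem:resistance} gives $\sum_ec_eR_e^2\le32\tau^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sumR}
\sum_{e\in O}R_e\le(8H^2)^{1/2}(32\tau^2)^{1/2}=16H\tau.
\end{equation}

\emph{Independent rounding.} Let $\sigma$ be the flow with independent uniform signs on $O$ and zeros elsewhere, so that $h+\sigma\in2\ZZ^E$. Let $j^e$ be the unit flow of least energy from the tail of $e$ to its head, and put $j=\sum_{e\in O}\sigma_ej^e$. Then $\partial j=\partial\sigma$. By independence and~\eqref{eq:sumR},
\begin{equation}\label{eq:Ej}
\EE\,\En_c(j)=\sum_{e\in O}R_e\le16H\tau.
\end{equation}
For $e\in O$ we have $|h_e|\ge1$, and hence $|h_e+\sigma_e|=|h_e|+\operatorname{sgn}(h_e)\sigma_e$. The numbers $\operatorname{sgn}(h_e)\sigma_e$ are again independent uniform signs, so~\ref{F:contr} gives
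\[
\EE\|h+\sigma\|\le\|h\|+\EE\max_{\phi\in\mathcal Z}\sum_{e\in O}\sigma_e|\nabla_e\phi|
\le\|h\|+\EE\max_{\phi\in\mathcal Z}\langle\partial\sigma,\phi\rangle.
\]
For $\phi\in\mathcal Z$ we have $\langle\partial\sigma,\phi\rangle=\langle\partial j,\phi\rangle\le\|j\|$. By~\eqref{eq:energy} and~\eqref{eq:Ej},
\begin{equation}\label{eq:noise}
\EE\|h+\sigma\|\le\|h\|+4(H\tau)^{1/2}\le\|h\|+4H^{3/4}\tau^{1/4}.
\end{equation}

\emph{Repairing the divergence.} The vector $\partial j=\partial(h+\sigma)-\partial h$ has even entries. Conditionally on $\sigma$, apply~\ref{F:int} to $j/2$. This gives a random flow $z\in2\ZZ^E$ with mean $j$ and $\partial z=\partial\sigma$, in which $z_e$ is obtained by rounding $j_e$ up or down to an even integer. Thus $z$ vanishes outside $O\cup T$. The conditional variance of $z_e$ is $\alpha(2-\alpha)\le2|j_e|$, where $\alpha$ is the remainder of $|j_e|$ modulo $2$. Using the Cauchy--Schwarz inequality,~\eqref{eq:sums} and~\eqref{eq:Ej}, we get
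\[
\EE\,\En_c(z)\le\EE\,\En_c(j)+2\,\EE\sum_{e\in O\cup T}\frac{|j_e|}{c_e}
\le16H\tau+2(16H\tau)^{1/2}(16H^2)^{1/2}\le48H^{3/2}\tau^{1/2}.
\]
Hence $\EE\|z\|\le7H^{3/4}\tau^{1/4}$ by~\eqref{eq:energy}.

The flow $h'=h+\sigma-z$ is even, is spanned by $T$, and has the divergence of $h$. Together with~\eqref{eq:noise}, the last estimate shows that the claimed bound holds in expectation, and thus for some outcome.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $u$ be a flow with $\partial u\in\ZZ^\Omega$, spanned by a forest $T$. Suppose that $H\ge\|u\|$ and $\tau:=\|\one_T\|\le10^{-8}H$. There is an integer flow $h$ with $\partial h=\partial u$ and
\[
\|h\|\le\|u\|+100H^{3/4}\tau^{1/4}.
\]
\end{lemma}
\begin{proof}
We may assume that $u\ne0$. Put $\gamma=H^{3/4}\tau^{1/4}$, so that $0<100\gamma\le H$. By~\ref{F:int}, for some $m\ge1$ there is a flow $u_m\in2^{-m}\ZZ^E$, spanned by $T$, with $\partial u_m=\partial u$ and $\|u_m\|\le\|u\|+\gamma$.

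Suppose that $i\ge1$, and that $u_i\in2^{-i}\ZZ^E$ is spanned by $T$, has divergence $\partial u$, and satisfies $\|u_i\|\le2H$. Apply Lemma~\ref{lem:digit} to $2^iu_i$, with $2^{i+1}H$ in place of $H$, and divide the result by $2^i$. We obtain a flow $u_{i-1}\in2^{-(i-1)}\ZZ^E$, spanned by $T$ and with the same divergence, such that
\[
\|u_{i-1}\|\le\|u_i\|+11\cdot2^{3/4}\cdot2^{-i/4}\gamma.
\]
Since $11\cdot2^{3/4}\sum_{i\ge1}2^{-i/4}<99$, all the norms stay below $\|u\|+100\gamma\le2H$. The construction therefore continues down to $h=u_0$.
\end{proof}

\subsection{Finding the forest}

A flow need not be spanned by a forest of small norm, because it may send a tiny amount along a very long edge. We remove such edges by rerouting.

For $Y\subseteq\Omega$, put $\cut_u(Y)=\TV_u(\one_Y)$. Two vertices are \emph{$\lambda$-connected in $u$} if $\cut_u(Y)\ge\lambda$ for every set $Y$ that contains exactly one of them.

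\begin{lemma}\label{lem:peel}
Let $u$ be a flow with $\partial u\in\ZZ^\Omega$, and let $0<\beta\le1/2$. There is a flow $u'$ with $\partial u'=\partial u$ such that
\begin{enumerate}[(i)]
\item $\TV_{u'}(\phi)\le(1-\beta)^{-1}\TV_u(\phi)$ for all $\phi\in\RR^\Omega$;
\item the ends of every edge in the support of $u'$ are $(\beta/2)$-connected in $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|\Omega|$, the empty case being trivial. Orient the edges so that $u\ge0$, and put
\[
b=\partial u,\qquad\theta=(1-\beta/2)^{-1},\qquad\rho=(1-\beta)^{-1}.
\]
Let $X$ be an inclusion-minimal nonempty set with $\cut_u(X)<\beta$. It exists because $\cut_u(\Omega)=0$. The integer $b(X)$ has absolute value at most $\cut_u(X)<1$, so it is zero. The flows into and out of $X$ are therefore equal, and each is less than $\beta/2$.

\emph{Routing the demands of $X$ inside $X$.} If $Y\subseteq X$ and $b(Y)>0$, then $b(Y)\ge1$. The edges directed from $Y$ to $X\setminus Y$ thus carry at least $b(Y)-\beta/2\ge b(Y)/\theta$. By~\ref{F:gale}, there is a flow $v$ on the edges inside $X$ with $0\le v\le\theta u$ and $\partial v=b\one_X$. On every edge,
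\begin{equation}\label{eq:share}
|u_e-v_e|\le u_e\qquad\text{and}\qquad v_e+\rho|u_e-v_e|\le\rho u_e.
\end{equation}
The first inequality holds because $\theta\le2$. In the second, the left side is convex in $v_e$ and equals $\rho u_e$ both at $v_e=0$ and at $v_e=\theta u_e$.

\emph{Routing the other demands.} The flow $u-v$ has divergence $b\one_{\Omega\setminus X}$. By~\ref{F:short}, there is a flow $w$ on $\Omega\setminus X$ with this divergence and $\TV_w\le\TV_{u-v}\le\TV_u$. Let $w'$ be the flow obtained from $w$ by induction, and put $u'=v+w'$. Then $\partial u'=b$, and~\eqref{eq:share} gives
\[
\TV_{u'}\le\TV_v+\rho\,\TV_{u-v}\le\rho\,\TV_u.
\]
This proves (i).

\emph{Connectivity.} Since $\TV_w\le\TV_u$, vertices that are $(\beta/2)$-connected in $w$ are $(\beta/2)$-connected in $u$. This handles the edges of $w'$. An edge of $v$ has both ends in $X$. Any set separating them meets $X$ in a nonempty proper subset $Y$, and its cut contains all the edges between $Y$ and $X\setminus Y$. By the minimality of $X$, these edges carry a total of
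\[
\tfrac12\big(\cut_u(Y)+\cut_u(X\setminus Y)-\cut_u(X)\big)\ge\beta/2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:steiner}
Let $h$ be a nonzero integer flow, and let $\lambda>0$. There is a forest $T$ that connects all pairs that are $\lambda$-connected in $h$ and satisfies $\|\one_T\|\le\sqrt{8/\lambda}\,\|h\|$.
\end{lemma}
\begin{proof}
Take $c$ from Lemma~\ref{lem:conduct}. Apply~\ref{F:gw} to the support of $h$, with costs $1/c_e$ and weights $|h_e|/\lambda$. Since $h$ is integral, $|h_e|\le h_e^2$. Hence
\[
\|\one_T\|^2\le\sum_{e\in T}\frac1{c_e}\le\frac2\lambda\sum_{e:c_e>0}\frac{|h_e|}{c_e}\le\frac2\lambda\,\En_c(h)\le\frac8\lambda\|h\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{lemma}\label{lem:halve}
Let $b\in\ZZ^\Omega$ be nonzero, and let $N\ge2^{100}$ be even. For every integer flow $h$ with $\partial h=Nb$, there is an integer flow $h'$ with $\partial h'=(N/2)b$ and
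\[
\|h'\|\le\tfrac12\big(1+300N^{-1/9}\big)\|h\|.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:peel} to $h/N$ with $\beta=N^{-1/9}$, and multiply the result by $N/2$. This gives a flow $u$ with divergence $(N/2)b$ and
\[
\|u\|\le\frac{\|h\|}{2(1-\beta)}\le\tfrac12(1+2\beta)\|h\|\le\|h\|.
\]
The ends of every edge in its support are $(N\beta/2)$-connected in $h$. By Lemma~\ref{lem:steiner}, $u$ is spanned by a forest $T$ with
\[
\|\one_T\|\le4(N\beta)^{-1/2}\|h\|=4N^{-4/9}\|h\|\le10^{-8}\|h\|.
\]
Lemma~\ref{lem:forest}, with $H=\|h\|$, now gives an integer flow $h'$ with $\partial h'=\partial u$ and
\[
\|h'\|\le\|u\|+100\sqrt2\,N^{-1/9}\|h\|.
\]
The claim follows because $2+200\sqrt2<300$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $b=\partial u$, which we may assume to be nonzero. By~\ref{F:int}, for some $m>100$ there is an integer flow with divergence $2^mb$ and norm at most $2^{m+1}\|u\|$. Apply Lemma~\ref{lem:halve} successively with $N=2^m,2^{m-1},\dots,2^{101}$. We have
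\[
\prod_{i>100}\big(1+300\cdot2^{-i/9}\big)\le\exp\Big(\frac{300\cdot2^{-100/9}}{2^{1/9}-1}\Big)<e^2<8,
\]
so the result is an integer flow $h^*$ with $\partial h^*=2^{100}b$ and $\|h^*\|\le2^{104}\|u\|$.

Finally, apply~\ref{F:int} to $2^{-100}h^*$. This gives an integer flow $h$ with $\partial h=b$ and $|h_e|\le\lceil2^{-100}|h^*_e|\rceil\le|h^*_e|$ on every edge. Hence $\|h\|\le2^{104}\|u\|$.
\end{proof}

\section{From flows to models: details and missing proofs from Sections~\ref{sec:price}--\ref{sec:gen}}\label{app:graphs}

\begin{proof}[Proof of Proposition~\ref{prop:duality}]
Suppose that $d_n\le\kappa\sdist$, and let $f$ be $L$-stable on $S$. Then $f$ is $\kappa L$-Lipschitz in the pseudometric $\sdist$. By the triangle inequality, the function
\begin{equation}\label{eq:mcshane}
f_\infty(z)=\inf_{x\in S}\big(f(x)+\kappa L\,\sdist(x,z)\big)
\end{equation}
is finite, agrees with $f$ on $S$, and is $\kappa L$-Lipschitz in $\sdist$. Its restrictions to the spaces $V_N$ form the required sequence.

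Conversely, fix $y\in V_n$. The function $d_n(\cdot,y)$ is $1$-stable on $V_n$. If it has a $\kappa$-Lipschitz transferable extension, then $d_n(x,y)=f_\infty(x)-f_\infty(y)\le\kappa\,\sdist(x,y)$ for all $x\in V_n$.
\end{proof}

\paragraph{Alignments of duplicated graphs.}
Let $x=(A,X)$ and $y=(B,Y)$ lie in $V_n$, let $N=kn$, and let $g\in\mathsf S_N$. The difference $\varphi_{N,n}x-g\cdot\varphi_{N,n}y$ has the form
\[
(D,Z)=\big(U_1AU_1^\top-U_2BU_2^\top,\;U_1X-U_2Y\big),
\]
where $U_1,U_2\in\{0,1\}^{N\times n}$ have a single $1$ in each row and $k$ ones in each column. By definition, $\sdist(x,y)$ is the infimum of $\|(D,Z)\|$ over $k$ and $g$. We have $U_1^\top U_1=U_2^\top U_2=kI$, and $P=U_1^\top U_2/k$ is doubly stochastic.

For an $n\times n$ permutation matrix $\Pi$, put $Q=AU_1^\top-\Pi BU_2^\top$. Then
\[
\tfrac1kQU_1=A-\Pi BP^\top,\qquad\tfrac1kQU_2=AP-\Pi B,\qquad\tfrac1{k^2}U_1^\top DU_2=AP-PB.
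\]
Since $A$ and $B$ are symmetric, it follows that
\begin{equation}\label{eq:three}
A-\Pi B\Pi^\top=\tfrac1k(QU_1)^\top+\tfrac1kQU_2\Pi^\top-\tfrac1{k^2}U_1^\top DU_2\Pi^\top.
\end{equation}
It is therefore enough to find a permutation for which $Q$ and $X-\Pi Y$ are small.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:duality}, it suffices to show that $d_n(x,y)\le2^{108}\|(D,Z)\|_\square$ for every alignment as above. Splitting test vectors into positive and negative parts gives
\[
\Delta:=\frac{\|D\|_{\io}}{N^2}+\frac{\|Z\|_{\io}}N\le4\|(D,Z)\|_\square.
\]
Let $\Omega$ consist of two copies of $[n]$, and put
\[
M=\begin{pmatrix}\frac1NAU_1^\top&X\\[2pt]\frac1NBU_2^\top&Y\end{pmatrix}\in\RR^{\Omega\times(N+d)}.
\]
Let $u$ send the amount $P_{ij}$ from $i$ in the first copy to $j$ in the second. Its divergence is $1$ on the first copy and $-1$ on the second. Each of the $kP_{ij}$ nodes at which the alignment pairs $i$ with $j$ contributes one row to $[\,D/N\;\;Z\,]$, equal to the difference of the corresponding rows of $M$. Therefore
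\[
\|u\|_M=\tfrac1k\big\|[\,D/N\;\;Z\,]\big\|_{\io}\le n\Delta.
\]

Theorem~\ref{thm:round} gives an integer flow with the same divergence and norm at most $C_0n\Delta$. By~\ref{F:short}, we may take it to be a perfect matching between the two copies. For its permutation matrix $\Pi$, the bound reads
\[
\big\|[\,Q/N\;\;X-\Pi Y\,]\big\|_{\io}\le C_0n\Delta.
\]
In particular, $\|X-\Pi Y\|_\square\le C_0\Delta$ and $\frac1k\|Q\|_{\io}\le C_0n^2\Delta$. The matrices $U_1$, $U_2$ and $\Pi^\top$ preserve the $\ell_\infty$ norm, so~\eqref{eq:three} yields
\[
\|A-\Pi B\Pi^\top\|_\square\le\frac1{n^2}\Big(\frac2k\|Q\|_{\io}+\frac1{k^2}\|D\|_{\io}\Big)\le(2C_0+1)\Delta.
\]
We conclude that $d_n(x,y)\le(3C_0+1)\Delta\le16C_0\|(D,Z)\|_\square$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
The function $(x,y)\mapsto\ell(f_\infty(x),y)$ is $c_\ell\max\{CL,1\}$-Lipschitz for the cost defining $W_1$, and equals $\ell(f(x),y)$ on $S\times\RR$. Integrate its differences against a coupling of $\mu$ and $\mu_n$, and take the infimum over couplings.
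\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lcm}]
Duplicate $x$ and $y$ to inputs $x',y'$ of size $N=\operatorname{lcm}(n,m)$. By compatibility, invariance and Theorem~\ref{thm:main},
\[
|f_n(x)-f_m(y)|=|f_N(x')-f_N(y')|\le L_Nd_N(x',y')\le CL_N\,\sdist(x,y).\qedhere
\]
\end{proof}

\section{Other norms and outputs: details and missing proofs from Section~\ref{sec:other}}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
We use the notation of Appendix~\ref{app:graphs}. By Birkhoff's theorem, there is a random permutation matrix $\Pi$ with mean $P$. The $p$-th powers of the norms are averages over rows, so
\[
\EE\|X-\Pi Y\|_{\overline p}^p=\|Z\|_{\overline p}^p\qquad\text{and}\qquad\EE\|Q\|_{\overline p}^p=\|D\|_{\overline p}^p.
\]
The first identity proves the claim for sets. For point clouds, first apply the orthogonal part of the alignment to $Y$, and then use the same identity.

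For graphs, averaging entries over blocks of equal size does not increase $\|\cdot\|_{\overline p}$. Thus~\eqref{eq:three} gives $\|A-\Pi B\Pi^\top\|_{\overline p}\le2\|Q\|_{\overline p}+\|D\|_{\overline p}$. Taking expectations and using Jensen's inequality, we get $d_n(x,y)\le3\|D\|_{\overline p}+\|Z\|_{\overline p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Let $k=\lfloor\sqrt{n/2}\rfloor$, $r=k(k-1)+1$ and $m=n-r\ge r$. Choose distinct standard basis vectors $e_0$ and $e_{s,t}$ of $\RR^m$, for $s\in[k]$ and $t\in[k-1]$. Put $e_{s,0}=e_{s,k}=0$ and
\[
v_{s,t}=e_{s,t}+\frac tke_0,\qquad s\in[k],\quad 0\le t\le k.
\]
For each $s$, these vectors form a path from $0$ to $e_0$. Let $F,F'\in\RR^{r\times m}$ both have the interior points of all $k$ paths as rows. The remaining row is $0$ in $F$ and $e_0$ in $F'$. With $\Lambda=\operatorname{diag}(1,\dots,m)$, define
\[
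A=\begin{pmatrix}0&F\\F^\top&\Lambda\end{pmatrix},\qquad B=\begin{pmatrix}0&F'\\F'^\top&\Lambda\end{pmatrix}.
\]

\emph{Distance at size $n$.} A permutation that moves one of the last $m$ nodes leaves a difference of at least $1$ on the diagonal. A permutation that fixes these nodes compares the zero row of $F$ with a row of $F'$, and every row of $F'$ has an entry equal to $1$. Hence $d_n(A,B)\ge1/n$.

\emph{Distance at size $kn$.} For all $s,t\in[k]$, match one copy of the row $v_{s,t-1}$ of $F$ with one copy of the row $v_{s,t}$ of $F'$. This uses all $k$ copies of the two exceptional rows, and one copy of every other row on each side. Match the remaining copies, including those of the last $m$ nodes, with their counterparts.

Let $J$ be the matrix with rows $v_{s,t}-v_{s,t-1}$. The difference of the aligned graphs vanishes except for an off-diagonal block $-J\otimes\one_k^\top$ and its transpose. Its operator norm is therefore $\sqrt k\,\|J\|_{\rm op}$. For $z\in\RR^m$, write $z_0=\langle z,e_0\rangle$ and $z_{s,t}=\langle z,e_{s,t}\rangle$. The cross terms in $\|Jz\|_2^2$ telescope, so
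\[
\|Jz\|_2^2=z_0^2+\sum_{s,t\in[k]}(z_{s,t}-z_{s,t-1})^2\le4\|z\|_2^2.
\]
Thus $\sdist(A,B)\le2\sqrt k/(kn)$. By Proposition~\ref{prop:duality}, $\kappa_n\ge\sqrt k/2\ge n^{1/4}/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:node}]
Define
\[
r_i(A)=\frac1n\sum_j|A_{ij}|,\qquad f(A)_i=\max\Big\{0,\;\min_{j\ne i}r_j(A)-r_i(A)\Big\}.
\]
The map $f$ is equivariant, and $f(A)$ has at most one nonzero entry. Since $|r_i(A)-r_i(B)|\le2n\|A-B\|_\square$, the vector $f(A)-f(B)$ has at most two nonzero entries, each of absolute value at most $4n\|A-B\|_\square$. Hence $f$ is $8$-Lipschitz.

Let $m=n-1$, and let $\mathsf H$ be the symmetric Sylvester--Hadamard matrix of order $m$, so that $\|\mathsf H\|_{\io}\le m^{3/2}$. Take $A=0\oplus\mathsf H$. Then $f(A)$ equals $m/n$ at the first node and vanishes elsewhere. Let $\tilde A$ be the duplicate of $A$ of size $N=mn$. Let $g\in\mathsf S_N$ swap the $m$ copies of the first node with one copy of each other node. Up to zero columns, the nonzero rows of $g\tilde A-\tilde A$ are the rows of $\mathsf H\otimes\one_m^\top$ and their negatives. Therefore
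\[
\|g\tilde Ag^\top-\tilde A\|_\square\le\frac2{N^2}\|g\tilde A-\tilde A\|_{\io}\le\frac{4m^{5/2}}{N^2}=\frac{4\sqrt m}{n^2}.
\]
Every compatible equivariant extension of $f$ satisfies $f_N(\tilde A)=f(A)\otimes\one_m$ and $f_N(g\tilde Ag^\top)=gf_N(\tilde A)$. These two outputs differ by $m/n$ in $2m$ entries, so their distance in $\|\cdot\|_{\overline1}$ is $2m/n^2$. The Lipschitz constant of $f_N$ is thus at least $\sqrt m/2$.
\end{proof}

\section{Limitations of this work}

Theorem~\ref{thm:main} determines how the price of transferability in the cut norm depends on the size, but its constant is far too large for numerical use. Whether the constant $2$ conjectured by Lov\'asz is valid remains open. The extension~\eqref{eq:mcshane} is an existence statement. We do not claim that it can be evaluated efficiently, and it need not coincide with running the trained architecture on larger inputs. Finally, we prove no matching upper bounds for Propositions~\ref{prop:op} and~\ref{prop:node}, and our use of Grothendieck's theorem does not carry over to hypergraphs.

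\end{document}
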